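# Zero-Sum Stochastic Games with Delayed Information Sharing: No Limit Value and No Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-run value of finite zero-sum games in which every action is disclosed to the opponent after a fixed number of steps. With a one-step delay these are ordinary stochastic games, whose values converge as the horizon grows, to a computable limit. We show that both facts fail with a two-step delay. First, for every $\epsilon>0$ we construct a game whose finite-horizon and discounted values have lower limit at most $\epsilon$ and upper limit at least $1-\epsilon$. Second, no algorithm distinguishes reachability value at least $1-\epsilon$ from reachability value at most $\epsilon$. Transitions are deterministic, and the extra delay need only affect one agent. Both results hold exactly when the two agents' delays sum to at least three. Like Liu and Zhang, we treat payoffs as linear functions of prescriptions indexed by the common information, and we measure errors in expectation along play. We use this view to make the prescriptions of a good policy carry out an arbitrary computation.

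## 1 Introduction

Agents that interact through a network learn of each other's decisions late. Games with a fixed information lag were introduced by Scarf and Shapley (1957). The same information structure appears in decentralized control as *delayed sharing* (Witsenhausen, 1971), and in reactive synthesis as *games under delayed control* (Chen et al., 2021).

When actions are disclosed right after each step, the long-run theory is classical. Finite-horizon and discounted values converge (Bewley and Kohlberg, 1976), the limit is a uniform value (Mertens and Neyman, 1981), and it can be computed to any precision (Chatterjee et al., 2008). Under general partial observation, convergence and computability both fail (Ziliotto, 2016; Madani et al., 2003). Those counterexamples keep a state hidden for an unbounded time, which a fixed delay does not allow. This leaves the following question, to which we have found no answer in the literature:

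> *If everything becomes common knowledge after a fixed number of steps, does a finite zero-sum game have a long-run value, and can that value be approximated?*

We answer both parts negatively, at the smallest possible delay.

Our starting point is the framework of Liu and Zhang (2023). They replace a game with information sharing by a game on the common information, whose actions are *prescriptions*. Two features drive their analysis. Payoffs are linear in each agent's prescription, and one-step errors matter only in expectation along play. They use these features to compress the common information when beliefs do not depend on the policies.

Our construction has similar features but works in the opposite direction. With one more step of delay, the belief depends on the previous prescription. By linearity, the opponent can then bet against any linear inequality between two consecutive prescriptions. This forces an agent to solve a linear system on the tree of common histories, up to a constant factor and a small expected error. The main work is to design a system that computes correctly despite these errors.

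**Contributions.** First, we construct games with a fixed delay whose values oscillate between almost $0$ and almost $1$ (Theorem 1). Second, we prove that reachability and safety values cannot be approximated within any error below $1/2$ (Theorem 2). Third, we show that convergence of the values is itself undecidable (Corollary 3). The results cover every pair of delays that does not reduce to an ordinary stochastic game.

### 1.1 Related Work

**Information sharing.** Prescriptions and the common-information reduction are due to Nayyar et al. (2013, 2014). Liu and Zhang (2023) obtain quasi-polynomial algorithms for observable games with one-step delayed sharing. They allow longer delays when at most one agent controls the state. They consider neither general two-step delays nor the long-run value.

**Games with delays.** Shmaya (2011) proves that Borel games with eventual perfect monitoring are determined. Levy (2012) gives conditions under which late observation of actions preserves the undiscounted value, in a model where the current state is observed. Berwanger and van den Bogaard (2015) preserve equilibria in a class where signals are detached from states. Under delayed control, sure winning is decidable (Chen et al., 2021). Fränzle et al. (2025) study randomized controllers and show that every rational number in $[0,1]$ occurs as an optimal winning probability. We show that this probability cannot be approximated.

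**Long-run values under partial observation.** Values can oscillate with compact action sets (Vigeral, 2013) or with a hidden state (Ziliotto, 2016; Renault and Ziliotto, 2020). Chatterjee et al. (2026) recover existence and approximability under a Doeblin condition. Belly et al. (2025) prove undecidability of almost-sure coBüchi winning in games whose state is revealed at random times. In our games the action sets are finite, and there is a deterministic bound on how long anything stays hidden.

**Borrowed techniques.** We take from Vigeral and Ziliotto the idea of producing oscillation from two competing exit rates. Amplifying tiny probabilities by restarts goes back to Freivalds (1981) and Condon and Lipton (1989). We also use realization weights (Koller et al., 1996), jointly controlled lotteries (Aumann and Maschler, 1995), and the encoding of counters by clocks, as in Alur et al. (1993).

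**Notation.** We write $\log$ for $\log_2$. Vectors are compared coordinatewise, and $t+1$ adds $1$ to every coordinate of $t$. For $n\in\mathbb R^m$, let $n^+=\max(0,n_1,\dots,n_m)$. The empty word is $\emptyset$.

## 2 Preliminaries

### 2.1 Games with delayed sharing

A *game* has a finite state set $\mathcal S$, an initial state $s_1$, finite action sets $\mathcal A_1,\mathcal A_2$, deterministic transitions $s_{h+1}=\mathbb T(s_h,a_{1,h},a_{2,h})$, and a reward $r:\mathcal S\to\{0,1\}$. Agent 1 (she) maximizes and agent 2 (he) minimizes.

The *delays* are integers $d_1,d_2\ge0$, not both zero. At step $h$, agent $i$ knows its own earlier actions and the other agent's actions up to step $h-d_i$. If $d_i=0$, agent $i$ moves second within each step. States and rewards are known only insofar as they can be deduced from these actions.

### 2.2 Policies and value functions

A policy $\pi_i$ maps the information of agent $i$ to a distribution on $\mathcal A_i$. For an integer $H\ge1$, let $\theta_h=\mathbf 1[h\le H]$ (finite horizon) or $\theta_h=(1-1/H)^{h-1}$ (discounting), and define

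$$V_H=\sup_{\pi_1}\inf_{\pi_2}\ \frac1H\,\mathbb E\sum_{h\ge1}\theta_h\,r(s_h).$$

All statements about $V_H$ hold for both choices. We use only that $\theta$ is nonincreasing, $\theta_1=1$, $\sum_h\theta_h=H$, and $\sum_{t\ge h}\theta_t\le H\theta_h$.

Given an absorbing target state $\top$, let

$$V_{\rm reach}=\sup_{\pi_1}\inf_{\pi_2}\mathbb P(\text{play reaches }\top).$$

In both definitions the supremum and infimum can be exchanged, by Kuhn's theorem and the minimax theorem (cf. Shmaya, 2011, Lemma 3.1). The *limit value* is $\lim_H V_H$, when it exists. A game without a limit value has no uniform value.

## 3 Delayed Sharing in Applications

**Example 1 (Ordinary stochastic games).** Delays $(1,1)$ give the model of Shapley (1953), and $(1,0)$ gives a turn-based game. With delays $(2,0)$, the actions $a_{2,h}$ and $a_{1,h+1}$ are in effect simultaneous. So the classical theory applies whenever $d_1+d_2\le2$.

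**Example 2 (Two-step delayed sharing).** Take delays $(2,2)$. Use $(s_{h-1},a_{1,h-1},a_{2,h-1})$ as the state, and let agent $i$ observe $(s_{h-1},a_{i,h-1})$. This is a partially observable stochastic game with two-step delayed sharing. The joint observation determines the state, so the observability assumption of Liu and Zhang holds with $\gamma=1$. Their assumption of strategy-independent beliefs fails.

**Example 3 (Delayed control).** A controller with perfect recall and even delay $\delta$, in the convention of Fränzle et al. (2025), corresponds to delays $(\delta/2+1,0)$. Example 1 covers $\delta\le2$, and our results cover $\delta\ge4$.

## 4 Nonexistence and Hardness of the Long-Run Value

Fix any delays with $d_1+d_2\ge3$ and any $\epsilon\in(0,1/2)$.

**Theorem 1.** *There is a game with $\liminf_H V_H\le\epsilon$ and $\limsup_H V_H\ge1-\epsilon$.*

**Theorem 2.** *From a two-counter machine one can compute a game such that $V_{\rm reach}\ge1-\epsilon$ if the machine halts from zero counters, and $V_{\rm reach}\le\epsilon$ otherwise.*

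This halting problem is undecidable (Minsky, 1967). Since the delays may be assigned to the agents in either order, Theorem 2 covers both a delayed agent with a reachability objective and a delayed agent with a safety objective.

**Corollary 3.** *It is undecidable whether a given game has a limit value.*

By Example 1, the condition $d_1+d_2\ge3$ cannot be weakened in any of these statements.

## 5 Computing with Prescriptions

This section states three tools, which are proved in Section 6. We work with delays $(1,d)$ for $d\ge2$. Section 6.1 shows that this loses no generality.

### 5.1 Linear systems on the common-information tree

**Definition 4 (Tree system).** A *tree system* has finite sets of *types*, *directions* $E$, and *signals* $X$, with two distinguished signals $z,x_1$. A root type and a successor map assign a type to each word $w\in E^*$. Each type and direction carry a finite list of inequalities $A\le B$, where $A,B$ are linear forms on $\mathbb R^X\times\mathbb R^X$ with nonnegative rational coefficients.

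A *labeling* assigns a vector $\ell_w\in\mathbb R_{\ge0}^X$ to each word $w$. It is *$(K,\tau)$-feasible* if

$$A(\ell_w,\ell_{we})\le K\,B(\ell_w,\ell_{we})+\tau$$

for all $w$, $e$, and inequalities listed for the type of $w$ and the direction $e$. It is *exact* if it is $(1,0)$-feasible. Its *mass* is the supremum of $\sum_w\|\ell_w\|_1$ over paths from the root. Its *gain* is $g=\ell_\emptyset(z)$ and its *fee* is $\varphi=\ell_\emptyset(x_1)$.

In the game, $\ell_w$ will be agent 1's prescription at $w$, weighted by the probability of getting there. Thus $\tau$ bounds an expected error.

**The audit round.** Fix a tree system and an integer $k\ge2$. A round has steps $t=0,1,\dots$.

At each step, agent 1 waits or sends a signal in $X\cup\{\mathsf{pass}\}$. Only her first signal counts. Call it $\xi$, and let $t^*$ be its step.

At each step, agent 2 plays a direction, quits, or audits. Let $w_t$ be the word of directions he played before step $t$. An audit at step $t\ge1$ names an inequality on the edge from $w_{t-1}$ to $w_t$. An invalid audit counts as quitting.

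The round closes at step $t^*+1$, or when agent 2 first quits or audits, whichever is earlier. The next step holds a lottery with these mutually exclusive outcomes:

- **Prize** has probability $\kappa/(2k)$ if $(t^*,\xi)=(0,z)$.
- **Fee** has probability $\kappa$ if $(t^*,\xi)=(0,x_1)$.
- Suppose $A\le B$ was audited at step $t$, with $t^*\in\{t-1,t\}$ and $\xi\in X$. Then **lose** has probability $\kappa$ times the coefficient of $\ell_{w_{t^*}}(\xi)$ in $A$. **Win** has probability $\kappa k$ times its coefficient in $B$.
- **Void** has all the remaining probability.

Here $\kappa\in(0,1]$ is a rational number small enough for this to be a distribution. The round ends with $d$ idle steps, so agent 2 knows the outcome before play continues. Finitely many states suffice to run a round.

The lottery needs no chance move. Each action carries an extra residue modulo a common denominator of the probabilities, and the sum of the two residues at the lottery step selects the outcome. Either agent can enforce the stated distribution by choosing a uniform residue.

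Write $p_{\rm prize},p_{\rm fee},p_{\rm lose},p_{\rm win}$ for the outcome probabilities, conditional on the start of the round.

**Proposition 5.**

*(a) Fix a policy of agent 1 and agent 2's information at the start of a round. There is a labeling of mass at most $1$ with the following properties. By quitting, agent 2 obtains $p_{\rm win}=p_{\rm lose}=0$. If the labeling is not $(k^2,\tau)$-feasible, he can instead obtain $p_{\rm lose}\ge k\,p_{\rm win}+\kappa\tau$. In both cases $p_{\rm prize}=\kappa g/(2k)$ and $p_{\rm fee}=\kappa\varphi$.*

*(b) Given an exact labeling of mass at most $1$ that vanishes at depths $\ge D$, agent 1 can ensure, against every policy, that*

$$p_{\rm prize}=\kappa g/(2k),\qquad p_{\rm fee}=\kappa\varphi,\qquad p_{\rm win}\ge k\,p_{\rm lose},$$

*and that the round lasts at most $D+d+3$ steps.*

### 5.2 Programs that tolerate errors

An audit enforces an inequality only up to the factor $k^2$. On a logarithmic scale this is a bounded error in every operation. We describe tree systems in a language that makes this error explicit.

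**Definition 6 (Program).** A *program* is a finite set of predicates. Each predicate $P(n_1,\dots,n_m)$ has a *rank* in $\mathbb N$ and at most two clauses. A clause may use two real *guesses* $y_1,y_2$. Its *symbols* are $0$, the $n_j$, and the $y_l$. It is a conjunction of atoms of three kinds:

- a *guard* $n_j\ge c$, with $c$ an integer;
- a *plain call* $Q(\sigma_1+c_1,\sigma_2+c_2,\dots)$, with symbols $\sigma_i$, integers $c_i\ge-10$, and $\operatorname{rank}Q\le\operatorname{rank}P$;
- a *shifted call* $Q(\sigma_1-y_l,\sigma_2-y_l)$, with $\sigma_i\in\{0,n_1,\dots,n_m\}$ and $\operatorname{rank}Q<\operatorname{rank}P$.

A *derivation* of $P(n)$ is a finite tree. At the root it selects a clause whose guards hold, together with values for the guesses. For each call $Q(t)$ in that clause, it has a subtree deriving $Q(t')$ for some $t'\le t$. It is *tame* if, at every node $P(n)$, the guesses and the arguments $t'$ of plain calls are at most $n^+$. Unused guesses are set to $0$.

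**Definition 7 (Invariant).** Let an upward-closed set $I_P\subseteq\mathbb R^m$ be given for each predicate. A guard holds *loosely* if $n_j+1\ge c$, and a call $Q(t)$ holds *loosely* if $t+1\in I_Q$. The family is an *invariant* if:

1. $(0,0)\in I_Q$ whenever $Q$ is the target of a shifted call;
2. $n\in I_P$ whenever all atoms of some clause of $P$ hold loosely at $n$ for some guesses.

**Proposition 8.** *Let $K\ge1$ be an integer, $\beta=16K^3$ and $\Lambda=\beta^{11}$. From a program and a root predicate $P$ one can compute a tree system, with signals $z,x_1,x_2,\dots$, such that the following hold.*

*(a) A derivation of $P(n)$ and a number $g>0$ give an exact labeling, proportional to $g$, that vanishes beyond the depth of the derivation. At the root, $z=g$ and $x_j=g\beta^{n_j}$, with $x_j=0$ beyond the arity of $P$. If the derivation is tame, every entry at depth $t$ is at most $g\Lambda^t\beta^{n^+}$.*

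*(b) Let $(I_Q)$ be an invariant and $\tau>0$. If a $(K,\tau)$-feasible labeling has finite mass and $z\ge2\tau$ at the root, then its root values satisfy*

$$\Big(\log_\beta\frac{x_j+\tau}{z}\Big)_j\in I_P .$$

### 5.3 An exact clock

Unit errors would accumulate in a counter stored directly in an argument. We instead count how many times a logarithm has been applied, since this operation shrinks earlier errors. Let

$$f(\alpha)=11\log\alpha,\qquad \alpha_0=2^{100}.$$

We use the following predicates. Each line lists two clauses. $\mathsf{Cmp}$ has rank $0$ and $\mathsf{Log}^\pm$ have rank $1$.

$$
\begin{aligned}
\mathsf{Cmp}(u,v)&\Leftarrow u\ge-40\wedge v\ge0 &&\text{or}\quad \mathsf{Cmp}(u+40,v-10),\\
\mathsf{Log}^-(u,v)&\Leftarrow u\ge-1\wedge v\ge0 &&\text{or}\quad \mathsf{Cmp}(u-y,-y)\wedge\mathsf{Log}^-(y,v-10),\\
\mathsf{Log}^+(u,v)&\Leftarrow u\ge0 &&\text{or}\quad v\ge200\wedge\mathsf{Cmp}(-y,v-y)\wedge\mathsf{Log}^+(u+20,y).
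\end{aligned}
$$

All later predicates have rank $2$. In their clauses we abbreviate

$$\mathsf{Tick}(u,v;y_1,y_2):=\mathsf{Log}^-(u-y_1,-y_1)\wedge\mathsf{Log}^+(-y_2,v-y_2).$$

A scale $\alpha$ is stored as a pair near $(-\alpha,\alpha)$. We call $(u,v)$ *$\alpha$-rich* if $u\ge-2\alpha$ and $v\ge\alpha/2$, and *$\alpha$-poor* if $u\le-\sqrt\alpha$ and $v\le\alpha^2$. We call $v$ *dead* if $v\le\alpha_0^2$.

**Proposition 9.** *These three predicates have an invariant such that, for every $\alpha\ge\alpha_0$:*

*(a) If $(u,v)$ is $\alpha$-rich, the call $\mathsf{Cmp}(u,v)$ can be derived. Both calls in $\mathsf{Tick}(u,v;-f(\alpha),f(\alpha))$ have tame derivations of depth at most $\alpha/40+O(\log\alpha)$.*

*(b) Suppose $\mathsf{Tick}(u,v;y_1,y_2)$ holds loosely. If $u\le-\sqrt\alpha$, then $y_1+1\le-\sqrt{f(\alpha)}$. If $v\le\alpha^2$, then $y_2+1\le f(\alpha)^2$. In particular, if $v$ is dead, so is $y_2+1$.*

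*(c) If $u\le-\sqrt\alpha$ and $v\le f(\alpha)^2$, then $\mathsf{Cmp}(u,v)$ does not hold loosely.*

## 6 Technical Details

### 6.1 Reduction to delays $(1,d)$

We use a renumbering of moves that goes back to Scarf and Shapley (1957). Let $d=d_1+d_2-1\ge2$, and let $\mathcal G$ be a game with delays $(1,d)$.

If $d_1\ge1$, store agent 2's actions in a queue in the state. Execute step $t$ of $\mathcal G$ with agent 1's action of step $t+d_1-1$ and agent 2's action of step $t$. If $d_1=0$, execute it with agent 1's action of step $t$ and agent 2's action of step $t+1$.

Play the new game with delays $(d_1,d_2)$. When they choose their actions for step $t$ of $\mathcal G$, agent 1 knows the opposing actions up to step $t-1$ of $\mathcal G$, and agent 2 knows them up to step $t-d$. The unused initial actions have no effect, and either agent can fix its own and ignore the other's. So $V_{\rm reach}$ is unchanged. Rewards are shifted by a bounded number of steps, so $V_H$ changes by $O(1/H)$.

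### 6.2 Proof of Proposition 5

**Step 1: From a policy to a labeling.** Agent 2 draws a fresh uniform residue at every step. Let $\ell_w(\xi)$ be the conditional probability that agent 1 first signals at step $|w|$, and sends $\xi$, if agent 2 begins with the directions $w$. This does not depend on his moves at steps $\ge|w|$. The events counted along a path are disjoint, so the mass is at most $1$.

The formulas for $p_{\rm prize}$ and $p_{\rm fee}$, and the claim about quitting, follow from the rules. Suppose that $A>k^2B+\tau$ on the edge from $w$ to $we$. Agent 2 plays the directions $we$ and then audits this inequality, abandoning the plan if he learns that the round has closed. By linearity,

$$p_{\rm lose}=\kappa A(\ell_w,\ell_{we}),\qquad p_{\rm win}=\kappa k\,B(\ell_w,\ell_{we}).\tag{1}$$

Hence $p_{\rm lose}\ge k\,p_{\rm win}+\kappa\tau$, proving (a).

**Step 2: From a labeling to a policy.** At a node $w$ with $|w|<D$, if agent 1 has not yet signaled, she sends $\xi$ with probability

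$$\frac{\ell_w(\xi)}{1-\sum_{w'\text{ a strict prefix of }w}\|\ell_{w'}\|_1}$$

and otherwise waits. At depth $D$ she passes. Her residue is uniform at the lottery step and $0$ elsewhere.

Condition on the history before the round and on agent 2's random seed. Since $d\ge2$, at each step $t\le t^*+1$ he has seen only waiting in this round. Until the round closes, he therefore follows a fixed sequence of moves that does not depend on $(t^*,\xi)$. If its first move other than a direction is a valid audit, then (1) holds and exactness gives $p_{\rm win}\ge k\,p_{\rm lose}$. Otherwise both probabilities vanish. The round closes by step $D+1$, which gives the length bound. $\square$

### 6.3 Proof of Proposition 8

**Step 1: The system.** The types are the predicates and a dummy type with no inequalities. The calls in the clauses of a predicate receive distinct directions, each leading to the predicate called. All other directions lead to the dummy type.

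The signals are $z$, the $x_j$, and $z_C,y_{C,1},y_{C,2}$ for each clause index $C$. Within clause $C$, write $[0]=z_C$, $[n_j]=x_j$ and $[y_l]=y_{C,l}$. Primes denote values at the child. For every direction we list

$$z\le\textstyle\sum_C z_C,\qquad\qquad \beta^c z_C\le x_j\quad\text{for each guard }n_j\ge c\text{ of }C,$$

where the sum is over the clauses of the predicate. For the direction of a call in clause $C$ we also list

$$
\begin{aligned}
\text{plain call:}\quad&\Lambda z_C\le z', && x_i'\le\Lambda\beta^{c_i}[\sigma_i];\\
\text{shifted call:}\quad&\Lambda y_{C,l}\le z', && x_i'\le\Lambda[\sigma_i].
\end{aligned}
$$

**Step 2: Derivations give exact labelings.** Start with $z=g$. At a derivation node $P(n)$ that uses clause $C$, set $x_j=z\beta^{n_j}$, $z_C=z$ and $y_{C,l}=z\beta^{y_l}$. Give a child $z'=\Lambda z$ for a plain call and $z'=\Lambda y_{C,l}$ for a shifted call. Set everything else to $0$. The guards of $C$ and the relations $t'\le t$ give the inequalities of $C$. Those of an unused clause have left side $0$.

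In a tame derivation, all entries at a node are at most $z\beta^{n^+}$. This quantity grows by a factor of at most $\Lambda$ along a plain call. Along a shifted call it becomes at most $\Lambda z\beta^{\max(y_l,\sigma_1,\sigma_2)}\le\Lambda z\beta^{n^+}$. This proves (a).

**Step 3: Feasible labelings respect invariants.** We prove (b) at every node of predicate type with $z\ge2\tau$. We use induction on the rank and, within a rank, downward induction on $\lfloor\log(z/\tau)\rfloor$. The latter is bounded because the mass is finite.

Since $z\le K\sum_Cz_C+\tau$, some clause has $z_C\ge z/(4K)\ge\tau/(2K)$. Define

$$n_j=\log_\beta\frac{x_j+\tau}{z},\qquad y_l=\log_\beta\frac{y_{C,l}+\tau}{z_C}.$$

Each symbol $\sigma$, evaluated at $(n,y)$, then satisfies

$$[\sigma]+\tau\le4Kz_C\beta^{\sigma}.\tag{2}$$

It suffices to show that every atom of $C$ holds loosely.

For a guard, $\beta^cz_C\le K(x_j+\tau)\le4K^2z_C\beta^{n_j}$, so $n_j+1\ge c$.

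For a call, put $c_i=0$ if it is shifted. Feasibility, the bound $\Lambda\beta^{c_i}\ge2$, and (2) give

$$x_i'+\tau\le K\Lambda\beta^{c_i}([\sigma_i]+\tau)\le4K^2\Lambda z_C\beta^{\sigma_i+c_i}.\tag{3}$$

There are three cases.

- *Plain call.* Since $\Lambda z_C\ge2\tau$, feasibility gives $z'\ge\Lambda z_C/(2K)\ge2z$. The induction hypothesis applies to the child. By (3), $(x_i'+\tau)/z'\le8K^3\beta^{\sigma_i+c_i}$. Upward closure shows that the call holds loosely.
- *Shifted call with $y_{C,l}\ge\tau$.* Here $z'\ge\Lambda y_{C,l}/(2K)$. So $z'\ge2\tau$ and $z'\ge\Lambda z_C\beta^{y_l}/(4K)$. The child has lower rank, and (3) gives $(x_i'+\tau)/z'\le16K^3\beta^{\sigma_i-y_l}$. Again the call holds loosely.
- *Shifted call with $y_{C,l}<\tau$.* Now $\beta^{-y_l}\ge z_C/(2\tau)\ge1/(4K)$. Also $\beta^{n_j-y_l}\ge(\tau/z)\cdot z_C/(2\tau)\ge1/(8K)$. Both arguments of the call are thus at least $-1$, and it holds loosely because $(0,0)\in I_Q$. $\square$

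### 6.4 Proof of Proposition 9

**Step 1: Derivations.** If $0\le a\le4b$, we derive $\mathsf{Cmp}(-a,b)$ by applying the second clause while $a>40$. This preserves $0\le a\le 4b$, and it gives a tame derivation of depth at most $a/40$. Taking $(a,b)=(2\alpha,\alpha/2)$ proves the first claim of (a).

Write $f=f(\alpha)$. For the first call of $\mathsf{Tick}$, derive $\mathsf{Log}^-(-2\alpha,f)$ by always guessing $y=u/2$. After $\lceil\log2\alpha\rceil$ steps, $u\ge-1$ and $v\ge f-10(\log\alpha+2)\ge0$.

For the second call, derive $\mathsf{Log}^+(-f,\alpha/4)$ by always guessing $y=v/2$. After $\lceil f/20\rceil$ steps, $u\ge0$. Throughout, $v\ge\alpha^{0.45}/8\ge200$.

In both cases every shifted call is $\mathsf{Cmp}(-b,b)$ with $0\le b\le\alpha$. The derivations are tame and have the stated depth.

**Step 2: The invariant.** Define

$$
\begin{aligned}
I_{\mathsf{Cmp}}&=\{u+5v\ge-46\},\\
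I_{\mathsf{Log}^-}&=\{12-u\le28\cdot2^v\},\\
I_{\mathsf{Log}^+}&=\{-u\le1+150\log\max(v,1)\}.
\end{aligned}
$$

These sets are upward closed and contain $(0,0)$. Each contains every point at which the first clause of its predicate holds loosely. Suppose now that a second clause holds loosely.

For $\mathsf{Cmp}$, we have $(u+41)+5(v-9)\ge-46$, so $u+5v\ge-42$.

For $\mathsf{Log}^-$, the shifted call gives $6y\le u+52$, and the plain call gives $11-y\le28\cdot2^{v-9}$. Hence $14-u\le6(11-y)\le28\cdot2^v$.

For $\mathsf{Log}^+$, the guard gives $v\ge199$, and the shifted call gives $6y\le5v+52$. So $y+1\le0.9v$. The plain call then gives

$$-u-21\le1+150\log(0.9v)\le150\log v-21.$$

In each case $(u,v)$ lies in the required set.

**Step 3: Parts (b) and (c).** Suppose $\mathsf{Tick}$ holds loosely. Its first call gives

$$11-u+y_1\le56\cdot2^{-y_1}.$$

Let $u\le-\sqrt\alpha$ and $s=\sqrt f+1$. If $y_1>-s$, then $\sqrt\alpha<s+56\cdot2^s\le2^{s+6}$. This says $\frac12\log\alpha<\sqrt{11\log\alpha}+7$, which is false for $\log\alpha\ge100$. Hence $y_1+1\le-\sqrt f$.

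The second call gives $y_2\le2+150\log\max(v-y_2+1,1)$. If $v\le\alpha^2$ and $y_2\ge1$, then $y_2+1\le3+300\log\alpha\le f^2$. If $y_2<1$, the same conclusion is immediate. Taking $\alpha=\alpha_0$ gives the claim about dead values.

In (c), a loose call would give $\sqrt\alpha\le5f^2+52$, which is false for $\alpha\ge\alpha_0$. $\square$

### 6.5 Proof of Theorem 1

From now on let $k=\lceil1/\epsilon\rceil$ and $K=k^2$.

**Step 1: A program that accepts only a sparse set of scales.** Let $\alpha_1=2^{300}$ and add the predicate

$$\mathsf{Race}(u,v)\Leftarrow u\ge-\alpha_1\wedge v\ge\alpha_1/2\qquad\text{or}\qquad\mathsf{Tick}(u,v;y_1,y_2)\wedge\mathsf{Race}(y_1,y_2).$$

Define two sequences by $N_0=\alpha_1$, $M_0=\alpha_0$, $f(N_{j+1})=N_j$ and $f(M_{j+1})=M_j$. Both tend to infinity.

By Proposition 9(a), $\mathsf{Race}(-N_j,N_j/2)$ has a tame derivation. It ticks $j$ times, passing through the pairs $(-N_i,N_i/2)$, and then uses the first clause. Since $j\le\log N_j$, its depth is at most $N_j/40+O(\log N_j)$.

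Call $(u,v)$ *bad* if $v$ is dead, or if $(u,v)$ is $M_j$-poor for some $j\ge1$. The first clause cannot hold loosely at a bad pair, because $\alpha_0^2+1<\alpha_1/2$ and $\sqrt{M_1}>\alpha_1+1$. If $\mathsf{Tick}$ holds loosely at a bad pair, then $(y_1+1,y_2+1)$ is bad by Proposition 9(b). So the pairs that are not bad form a set $I_{\mathsf{Race}}$ that extends the invariant.

**Step 2: The game.** Compile the program with root $\mathsf{Race}$, and start with an audit round. The reward is $0$ during rounds. The outcomes have these effects:

- Win leads to an absorbing state $\top$ with reward $1$.
- Lose and fee lead to an absorbing state $\bot$ with reward $0$.
- Void starts a new round.
- Prize starts a *rest phase*, with reward $1$.

A rest phase is a sequence of *bouts*. A bout has one step in which each agent stays or moves, followed by $d$ idle steps. If both stay, another bout follows. If exactly one moves, a new round starts. If both move, play goes to $\top$.

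In Steps 3 and 4, the agent whose policy we specify moves with probability $\eta=H^{-1/2}$ in each bout, independently. The *weighted number* of events of some kind is the expectation of $\sum\theta_h$ over the steps $h$ at which they occur.

**Step 3: Horizons with a high value.** Let $N=N_j$ with $j$ large, and set

$$g=\beta^{-0.8N},\qquad H=\lceil\beta^{1.7N}\rceil.$$

Proposition 8(a) gives an exact labeling with gain $g$ and fee $\varphi=\beta^{-1.8N}$. It vanishes at depths $\ge D$, for some $D\le N/40+O(\log N)$. Its mass is at most

$$|X|\,D\,g\,\Lambda^D\beta^{N/2}\le\beta^{(-0.8+0.275+0.5)N+O(\log N)}\le1.$$

Agent 1 uses it in every round, as in Proposition 5(b). We bound the three ways in which she can fall short of payoff $1$, against any policy of agent 2.

First, summing $p_{\rm win}\ge k\,p_{\rm lose}$ over rounds shows that the outcome lose has total probability at most $1/k$.

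Second, a fee in a round that starts at step $h$ costs at most $\theta_h$. So fees cost at most $H\varphi=O(\beta^{-0.1N})$ in total.

Third, she earns nothing during rounds. A maximal run of consecutive rounds has conditional expected length at most $2k(D+d+3)/(\kappa g)$. Every such run except the first follows a move in a bout. The weighted number of her own moves is at most $\eta H$. The expected number of his moves is at most $1/\eta$, since each leads to $\top$ with probability $\eta$. Rounds therefore cost at most

$$\frac{1+2\sqrt H}{H}\cdot\frac{2k(D+d+3)}{\kappa g}=O(N\beta^{-0.05N}).$$

Letting $j\to\infty$ gives $\limsup_HV_H\ge1-1/k$.

**Step 4: Horizons with a low value.** Let $H=\lceil\beta^{M_j}\rceil$ with $j\ge1$, and fix a policy of agent 1. At the start of each round, agent 2 considers the labeling of Proposition 5(a).

If $g\le H^{-2/3}$, he quits, and we call the round *cheap*. Otherwise let $\tau=gH^{-1/3}$, so that $g\ge2\tau$. If $\varphi>\tau$, he also quits. If $\varphi\le\tau$, the root values satisfy

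$$\log_\beta\frac{x_1+\tau}{g}\le1-\frac{M_j}3\le-\sqrt{M_j},\qquad \log_\beta\frac{x_2+\tau}{g}\le\log_\beta(2H^{2/3})\le M_j^2 .$$

This pair is bad. By Proposition 8(b), the labeling is not $(K,\tau)$-feasible, and he audits as in Proposition 5(a). In every round that is not cheap, he thus obtains

$$p_{\rm lose}+p_{\rm fee}\ \ge\ k\,p_{\rm win}+\kappa\tau\ \ge\ k\,p_{\rm win}+H^{-1/3}p_{\rm prize}.$$

The expected sum of the left side over all rounds is at most $1$. So the outcome win has total probability at most $1/k$, and these rounds give at most $H^{1/3}$ prizes in expectation. The weighted number of prizes from cheap rounds is at most $H\cdot H^{-2/3}$. Hence the weighted number of rest phases is at most $2H^{1/3}$.

A rest phase has at most $1/\eta$ bouts in expectation. It ends in $\top$ with probability at most $\eta$, because agent 1 moves at most once in it. If it starts at step $h$, its expected contribution to $\sum_t\theta_tr(s_t)$, including any resulting stay at $\top$, is at most

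$$\theta_h\big((d+1)/\eta+\eta H\big)=\theta_h(d+2)\sqrt H.$$

Therefore $V_H\le1/k+2(d+2)H^{-1/6}$. Letting $j\to\infty$ gives $\liminf_HV_H\le1/k$. $\square$

### 6.6 Proof of Theorem 2

**Step 1: From counters to clocks.** Use three integer clocks $c_0,c_1,c_2$, initially $0$, and represent counter $i$ by $c_i-c_0$. An increment of counter 1 ticks clock 1. Its zero branch checks $c_1\le c_0$. Its decrement branch ticks clocks 0 and 2 and then checks $c_0\le c_1$. Counter 2 is symmetric.

The machine becomes a finite graph of out-degree at most two, each of whose edges ticks one clock or checks one inequality $c_i\le c_j$. It has an initial vertex $q_0$ and a final vertex with no outgoing edges. The machine halts if and only if some path from $q_0$ to the final vertex passes all its checks.

**Step 2: The program.** For each vertex $q$, introduce $\mathsf{Run}_q(u_0,v_0,u_1,v_1,u_2,v_2)$ with the following clauses.

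- An edge to $q'$ that ticks clock $i$ gives $\mathsf{Tick}(u_i,v_i;y_1,y_2)\wedge\mathsf{Run}_{q'}(\cdots)$. In the last call, $(u_i,v_i)$ is replaced by $(y_1,y_2)$, and the other four arguments are decreased by $1$.
- An edge to $q'$ that checks $c_i\le c_j$ gives $\mathsf{Cmp}(u_j,v_i)\wedge\mathsf{Run}_{q'}(\cdots)$, with all six arguments of the last call decreased by $1$.
- The final vertex has the single clause $\bigwedge_i v_i\ge\alpha_0^2+2$.

The decrements cancel the unit error in a loose call. We also add

$$
\begin{aligned}
\mathsf{Start}&\Leftarrow\mathsf{Pump}(0,0),\\
\mathsf{Pump}(u,v)&\Leftarrow\mathsf{Pump}(u-2,v+2)\quad\text{or}\quad\mathsf{Run}_{q_0}(u-1,v-1,u-1,v-1,u-1,v-1).
\end{aligned}
$$

**Step 3: If the machine halts, $\mathsf{Start}$ has a derivation.** Let the accepting path have $J$ edges. Choose an even $N$ so large that $N,f(N),\dots,f^J(N)$ are all at least $2(\alpha_0^2+J+2)$. Pump to $(-N,N)$ and follow the path, using the guesses of Proposition 9(a).

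At every vertex, pair $i$ equals $(-\alpha-s,\alpha-s)$ with $\alpha=f^{c_i}(N)$ and $0\le s\le J+1$. It is thus $\alpha$-rich, so each tick can be derived. If $c_i\le c_j$, then $(u_j,v_i)$ is $f^{c_j}(N)$-rich, so each check can be derived. The final guards hold by the choice of $N$.

**Step 4: Otherwise, some invariant has $I_{\mathsf{Start}}$ empty.** Call an argument vector *bad at $q$* in either of two cases:

1. Some $v_i$ is dead.
2. There are a number $N$ and clock values $c$ such that the final vertex is unreachable from $(q,c)$ and, for each $i$, the numbers $N,f(N),\dots,f^{c_i}(N)$ are at least $\alpha_0$ and pair $i$ is $f^{c_i}(N)$-poor.

Let $I_{\mathsf{Run}_q}$ be the set of vectors that are not bad at $q$. It is upward closed. We check that no clause holds loosely at a bad vector.

In case 1, the final guards fail. Along any edge, the loosened arguments of the call to $\mathsf{Run}_{q'}$ still contain a dead value, by Proposition 9(b).

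In case 2, $q$ is not final. Consider an outgoing edge.

- If it ticks clock $i$, let $\alpha=f^{c_i}(N)$. By Proposition 9(b), the loosened new pair is $f(\alpha)$-poor, and the other loosened pairs are unchanged. The new vector is bad at $q'$, by case 2 if $f(\alpha)\ge\alpha_0$ and by case 1 otherwise.
- If it checks a true inequality, the loosened vector is unchanged and is bad at $q'$.
- If it checks $c_i\le c_j$ while $c_i>c_j$, let $\alpha=f^{c_j}(N)$. Then $u_j\le-\sqrt\alpha$ and $v_i\le f(\alpha)^2$. The call to $\mathsf{Cmp}$ fails by Proposition 9(c).

For $\mathsf{Pump}$, call $(u,v)$ bad if $u\le1-t$ and $v\le1+3t$ for some integer $t\ge0$. Let $I_{\mathsf{Pump}}$ be the complement. From a bad pair, the loosened first clause leads to a bad pair with $t+1$ in place of $t$. The loosened second clause leads to three copies of $(u,v)$. That vector is bad at $q_0$, by case 1 if $t<\alpha_0$, and by case 2 with $N=t$ and $c=0$ otherwise.

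Finally, $(1,1)$ is bad for $\mathsf{Pump}$, so we may take $I_{\mathsf{Start}}$ empty.

**Step 5: The game.** Compile the program with root $\mathsf{Start}$ and play audit rounds. Win and prize lead to $\top$. Lose and fee lead to an absorbing state $\bot$. Void starts a new round.

Suppose the machine halts. Proposition 8(a), with $g>0$ small enough, gives an exact labeling of finite depth, mass at most $1$, and fee $0$. Agent 1 uses it in every round. Rounds have bounded length and $p_{\rm prize}$ is a positive constant, so play is absorbed almost surely. Also $\mathbb P(\top)\ge k\,\mathbb P(\bot)$. Hence $V_{\rm reach}\ge k/(k+1)\ge1-\epsilon$.

Suppose the machine does not halt, and fix a policy of agent 1. In each round, agent 2 considers the labeling of Proposition 5(a). If $g=0$, he quits. If $g>0$, then Step 4 and Proposition 8(b) show that the labeling is not $(K,g/2)$-feasible. He audits and obtains

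$$p_{\rm lose}\ge k\,p_{\rm win}+\kappa g/2=k\,(p_{\rm win}+p_{\rm prize}).$$

Summing over rounds gives $\mathbb P(\bot)\ge k\,\mathbb P(\top)$. Hence $V_{\rm reach}\le1/(k+1)\le\epsilon$. $\square$

### 6.7 Proof of Corollary 3

Take $\epsilon=1/4$. Given a machine, add the plain call $\mathsf{Start}$ to the first clause of $\mathsf{Race}$, and build the game of Section 6.5.

Suppose the machine halts. The labeling in Step 3 of that section acquires one extra subtree, which is a fixed finite labeling scaled by its value of $z$. The depth and mass estimates are unaffected. Step 4 of that section also applies, with the whole space as the invariant set of each added predicate. So $\liminf V_H\le1/4$ and $\limsup V_H\ge3/4$.

Suppose the machine does not halt. Then we may take both $I_{\mathsf{Start}}$ and $I_{\mathsf{Race}}$ empty. The argument of Step 4 of Section 6.5 now applies to every $H\ge8$, so $\limsup V_H\le1/4$.

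Add an initial step, followed by $d$ idle steps, in which agent 1 chooses between this game and a cycle with alternating rewards $0$ and $1$. The new value is $\max(1/2,V_H)+O(1/H)$. It converges if and only if the machine does not halt. $\square$

## 7 Concluding Remarks

With a fixed delay, every realized action is soon public. The probabilities with which actions are chosen can still carry information indefinitely, and the opponent can enforce how they evolve. Once the delays sum to three, this is enough to rule out both a general limit value and a general approximation algorithm.

Our games are very large and depend on $\epsilon$. It would be interesting to find a small example without a limit value, and to know whether one game can have lower limit exactly $0$ and upper limit exactly $1$. Our reduction does not settle whether $V_{\rm reach}=1$ is decidable. It also gives no lower bound on the running time at a given finite horizon.

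## References

- R. Alur, T. Henzinger and M. Vardi (1993). Parametric real-time reasoning. *STOC*.
- R. Aumann and M. Maschler (1995). *Repeated Games with Incomplete Information*. MIT Press.
- M. Belly, N. Fijalkow, H. Gimbert, F. Horn, G. Pérez and P. Vandenhove (2025). Revelations: A decidable class of POMDPs with omega-regular objectives. *AAAI*. arXiv:2412.12063.
- D. Berwanger and M. van den Bogaard (2015). Games with delays: A Frankenstein approach. arXiv:1506.03885.
- T. Bewley and E. Kohlberg (1976). The asymptotic theory of stochastic games. *Mathematics of Operations Research* 1.
- K. Chatterjee, D. Lurie, R. Saona and B. Ziliotto (2026). Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.
- K. Chatterjee, R. Majumdar and T. Henzinger (2008). Stochastic limit-average games are in EXPTIME. *International Journal of Game Theory* 37.
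- M. Chen, M. Fränzle, Y. Li, P. Mosaad and N. Zhan (2021). Indecision and delays are the parents of failure: Taming them algorithmically by synthesizing delay-resilient control. *Acta Informatica* 58.
- A. Condon and R. Lipton (1989). On the complexity of space bounded interactive proofs. *FOCS*.
- M. Fränzle, P. Kröger, S. Winter and M. Zimmermann (2025). On the existence of reactive strategies resilient to delay. *Logical Methods in Computer Science* 21(1).
- R. Freivalds (1981). Probabilistic two-way machines. *MFCS*.
- D. Koller, N. Megiddo and B. von Stengel (1996). Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior* 14.
- Y. Levy (2012). Stochastic games with information lag. *Games and Economic Behavior* 74.
- X. Liu and K. Zhang (2023). Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705.
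- O. Madani, S. Hanks and A. Condon (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147.
- J.-F. Mertens and A. Neyman (1981). Stochastic games. *International Journal of Game Theory* 10.
- M. Minsky (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
- A. Nayyar, A. Gupta, C. Langbort and T. Başar (2014). Common information based Markov perfect equilibria for stochastic games with asymmetric information: Finite games. *IEEE Transactions on Automatic Control* 59.
- A. Nayyar, A. Mahajan and D. Teneketzis (2013). Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control* 58.
- J. Renault and B. Ziliotto (2020). Hidden stochastic games and limit equilibrium payoffs. *Games and Economic Behavior* 124.
- H. Scarf and L. Shapley (1957). Games with partial information. *Contributions to the Theory of Games III*.
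- L. Shapley (1953). Stochastic games. *Proceedings of the National Academy of Sciences* 39.
- E. Shmaya (2011). The determinacy of infinite games with eventual perfect monitoring. *Proceedings of the American Mathematical Society* 139.
- G. Vigeral (2013). A zero-sum stochastic game with compact action sets and no asymptotic value. *Dynamic Games and Applications* 3.
- H. Witsenhausen (1971). Separation of estimation and control for discrete time systems. *Proceedings of the IEEE* 59.
- B. Ziliotto (2016). Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin $=\lim v_n$. *Annals of Probability* 44.
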